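# A Short Proof of Active Set Identification by Linear Programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Oberlin and Wright showed that one linear program, followed by a threshold test, recovers the active constraints at a Karush-Kuhn-Tucker point of a twice continuously differentiable nonlinear program from any sufficiently close primal point. They assume the Mangasarian-Fromovitz constraint qualification and second-order sufficiency at every optimal multiplier. We give a short, self-contained proof of their full theorem under the same assumptions. No primal-dual error bound or stability theorem is invoked. The proof consists of a compactness argument for the multipliers, one Taylor expansion along a limiting direction, and two scalar inequalities.

**Keywords** nonlinear programming · active constraint identification · degeneracy · error bounds

**Mathematics Subject Classification** 90C30 · 90C46

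## 1 Introduction

We study the nonlinear program

$$\min f(x) \quad\text{subject to}\quad h(x)=0,\quad c(x)\le 0, \tag{1}$$

whose data $f:\mathbb R^n\to\mathbb R$, $h:\mathbb R^n\to\mathbb R^p$, and $c:\mathbb R^n\to\mathbb R^m$ are of class $C^2$.

The task is to decide which inequalities are active at a solution $x^*$, given only function values and gradients at a nearby point $x$. Oberlin and Wright [10] compute multipliers at $x$ from a linear program, and accept a constraint as active if its slack is at most a fractional power of the resulting residual. Their main theorem [10, Theorem 5] shows, under the assumptions below, that this test is exact near $x^*$. It allows dependent constraint gradients and weakly active constraints. We reprove all three parts of that result, as Theorem 1, using only calculus, compactness, and the fact that a feasible linear program with objective bounded below has a solution.

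### 1.1 Assumptions and Background

Write $g=\nabla f$, and let $J$ and $A$ be the Jacobians of $h$ and $c$. Multipliers are denoted by $y=(\mu,\lambda)$ and range over $Y=\mathbb R^p\times\mathbb R^m_+$. The Lagrangian is $\mathcal L(x,y)=f(x)+\mu^Th(x)+\lambda^Tc(x)$.

Let $\mathcal S_D$ be the set of $y\in Y$ that satisfy the Karush-Kuhn-Tucker (KKT) conditions

$$\nabla_x\mathcal L(x^*,y)=0,\qquad h(x^*)=0,\qquad c(x^*)\le0,\qquad \lambda^Tc(x^*)=0. \tag{2}$$

We call $x^*$ a *KKT point* if $\mathcal S_D\neq\emptyset$. Its active set and weakly active set are

$$\mathcal A^*=\{i\mid c_i(x^*)=0\},\qquad \mathcal A_0^*=\{i\in\mathcal A^*\mid \lambda_i=0\text{ for all }(\mu,\lambda)\in\mathcal S_D\}.$$

The Mangasarian-Fromovitz constraint qualification (MFCQ) requires that $J(x^*)$ have full row rank and that some $w\in\mathbb R^n$ satisfy

$$J(x^*)w=0,\qquad \nabla c_i(x^*)^Tw<0\quad (i\in\mathcal A^*). \tag{3}$$

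The critical cone is

$$\mathcal C=\{v\mid J(x^*)v=0,\ \ \nabla c_i(x^*)^Tv=0\ (i\in\mathcal A^*\setminus\mathcal A_0^*),\ \ \nabla c_i(x^*)^Tv\le0\ (i\in\mathcal A_0^*)\},$$

and the second-order condition is

$$v^T\nabla^2_{xx}\mathcal L(x^*,y)v>0\quad\text{for all }v\in\mathcal C\setminus\{0\}\text{ and all }y\in\mathcal S_D. \tag{4}$$

Distances and unmarked norms are Euclidean. Minima and maxima of vectors are taken componentwise, and $z_+=\max(z,0)$.

### 1.2 Related Work

The threshold test is due to Facchinei, Fischer, and Kanzow [2]. Its usual justification is a two-sided estimate of the distance to the primal-dual solution set by the KKT residual. This estimate comes from stability results for perturbed KKT systems; see [2], Hager and Gowda [4], and Wright [11].

Oberlin and Wright quote the estimate as [10, Theorem 1]. They use it to analyze a linear program with equilibrium constraints (LPEC), and then compare their linear program with the LPEC. Each subproblem receives its own Lipschitz estimate and its own compactness argument. Curtis, Robinson, and Zebiane [1] extend the scheme to noisy data, taking both the error bound and the identification theorem from [10] as their starting point.

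A later route to the error bound passes through noncritical multipliers; see Izmailov, Kurennoy, and Solodov [5], Izmailov and Solodov [6, Section 1.3], and Mordukhovich and Sarabi [9]. This is the closest precedent for our Lemma 2, and we borrow from it the idea of normalizing a sequence that violates the bound. In that approach one uses polyhedral geometry to construct a primal direction and a dual direction that together solve a linearized complementarity system. An inner product with the primal direction then contradicts the second-order condition. A further step, based on Hoffman's lemma, bounds the dual error.

Our Lemma 1 is the classical argument for boundedness of multipliers under MFCQ (Gauvin [3]). It also occurs in the proof of [10, Theorem 4] and, in greater generality, in Lewis and Wright [7]. The scalar comparisons (13) below are those of [10, Lemma 3].

The statements of our two lemmas are therefore not new. The proof as a whole is simpler for three reasons.

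- Only the primal error has to be bounded. We take the inner product with the primal direction *before* passing to the limit, which eliminates the variation of the multipliers. No perturbed problem, dual direction, closedness theorem for cones, or Hoffman bound is needed.
- The value of the linear program only has to tend to zero, and this follows from continuity. The two Lipschitz estimates and [10, Lemma 2] drop out.
- One compactness lemma serves both subproblems, and identification is proved directly, without going through the LPEC.

### 1.3 Organization of the Paper

Section 2 proves two lemmas on the KKT residual, and Subsection 3.1 deduces the main theorem. Subsections 3.2 and 3.3, which that proof does not use, show that the same arguments give the other two theorems of [10] on identification from a primal point. Section 4 concludes.

## 2 Estimates at a Primal-Dual Point

For $y\in Y$, the KKT residual is

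$$\psi(x,y)=\|\nabla_x\mathcal L(x,y)\|_1+\|h(x)\|_1+\|\min(\lambda,-c(x))\|_1 .$$

It is continuous, and $\psi(x^*,y)=0$ exactly when $y\in\mathcal S_D$. We first show that a small residual near $x^*$ forces the multipliers to be nearly optimal.

**Lemma 1** *Let $x^*$ be a KKT point at which MFCQ holds. Suppose that $x^k\to x^*$, $y^k\in Y$, and $\psi(x^k,y^k)\to0$. Then $\{y^k\}$ is bounded and its accumulation points lie in $\mathcal S_D$. In particular, $\operatorname{dist}(y^k,\mathcal S_D)\to0$.*

*Proof.* By continuity of $\psi$, only boundedness needs proof. Suppose that, along a subsequence, $\|y^k\|\to\infty$ and $y^k/\|y^k\|$ converges to a unit vector $(\hat\mu,\hat\lambda)\in Y$. We have $\nabla_x\mathcal L(x^k,y^k)\to0$. For $i\notin\mathcal A^*$ we also have $\lambda_i^k\to0$, because $\min(\lambda_i^k,-c_i(x^k))\to0$ while $-c_i(x^k)$ has a positive limit. Division by $\|y^k\|$ gives, in the limit,

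$$J(x^*)^T\hat\mu+A(x^*)^T\hat\lambda=0,\qquad \hat\lambda\ge0,\qquad \hat\lambda_i=0\quad(i\notin\mathcal A^*). \tag{5}$$

The inner product of the first equation with the vector $w$ of (3) shows that $\hat\lambda=0$. Full row rank of $J(x^*)$ then gives $\hat\mu=0$, a contradiction. □

Taking $x^k\equiv x^*$ and $y^k\in\mathcal S_D$ shows that $\mathcal S_D$ is compact.

The next lemma is the only place where the second-order condition is used.

**Lemma 2** *Let $x^*$ be a KKT point at which MFCQ and (4) hold. There is $\delta>0$ such that*

$$\psi(x,y)\ge\delta\|x-x^*\|\quad\text{whenever }\|x-x^*\|\le\delta\text{ and }y\in Y.$$

*Proof.* Otherwise there are $x^k\to x^*$ and $y^k\in Y$ with $t_k=\|x^k-x^*\|>0$ and $\psi(x^k,y^k)=o(t_k)$. By Lemma 1, we may pass to a subsequence on which

$$y^k\to\bar y\in\mathcal S_D,\qquad (x^k-x^*)/t_k\to v,\qquad\|v\|=1 .$$

Put $a_i=\nabla c_i(x^*)^Tv$ and $H=\nabla^2_{xx}\mathcal L(x^*,\bar y)$.

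Since $\psi(x^k,y^k)/t_k\to0$, we have $h(x^k)/t_k\to0$ and, for each $i$,

$$\min\big(\lambda_i^k/t_k,\ -c_i(x^k)/t_k\big)\to0 .$$

The second argument of this minimum tends to $-a_i$ if $i\in\mathcal A^*$, and to $+\infty$ otherwise. Its limit cannot be negative. If its limit is zero then $a_i=0$, and if it is positive or $+\infty$ then $\lambda_i^k/t_k\to0$. Hence

$$J(x^*)v=0,\qquad a_i\le0\quad(i\in\mathcal A^*),\qquad \lambda_i^ka_i=o(t_k)\quad(i=1,\dots,m). \tag{6}$$

Expanding the gradients of $f$, $h$, and $c$ about $x^*$, and using $y^k\to\bar y$, we obtain

$$\nabla_x\mathcal L(x^k,y^k)=g(x^*)+J(x^*)^T\mu^k+A(x^*)^T\lambda^k+t_kHv+o(t_k).$$

The left side is $o(t_k)$. Take the inner product with $v$. By (6), the two multiplier terms contribute $o(t_k)$, so

$$g(x^*)^Tv+t_k\,v^THv=o(t_k). \tag{7}$$

Letting $k\to\infty$ gives $g(x^*)^Tv=0$. Dividing (7) by $t_k$ then gives $v^THv=0$.

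Finally, every $y^*\in\mathcal S_D$ satisfies

$$0=v^T\nabla_x\mathcal L(x^*,y^*)=\sum_{i\in\mathcal A^*}\lambda_i^*a_i .$$

No term of the sum is positive, so every term vanishes. As $y^*$ is arbitrary, $a_i=0$ for all $i\in\mathcal A^*\setminus\mathcal A_0^*$. Thus $v\in\mathcal C\setminus\{0\}$, and $v^THv=0$ contradicts (4). □

## 3 Identification from a Primal Point

In this section $x^*$ is a KKT point at which MFCQ holds. Since $\mathcal S_D$ is compact, we can define, as in [10],

$$K_1=1+\max\Big(\|c(x^*)\|_\infty,\ \max_{y\in\mathcal S_D}\|y\|_\infty\Big). \tag{8}$$

### 3.1 The Linear Programming Scheme

Let $s(x)=(-c(x))_+$ be the vector of slacks, and let

$$r(x,y)=\|\nabla_x\mathcal L(x,y)\|_1+\|h(x)\|_1+\|c(x)_+\|_1 .$$

For $y\in Y$, the residual $\psi$ and the functions $\rho$ and $\bar\rho$ of [10] differ only in how they measure complementarity:

$$\psi=r+\sum_{i=1}^m\min(\lambda_i,s_i),\qquad \rho=r+\sum_{i=1}^m\lambda_is_i,\qquad \bar\rho=r+\sum_{i=1}^m(\lambda_is_i)^{1/2}. \tag{9}$$

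The scheme computes a solution $y_x$ of

$$\min_{y\in Y}\ \rho(x,y)\quad\text{subject to}\quad\|\lambda\|_\infty\le K_1, \tag{10}$$

and, for fixed $\beta>0$ and $\bar\sigma\in(0,1)$, returns

$$\mathcal A_{\bar\rho}(x)=\{i\mid c_i(x)\ge-(\beta\bar\rho(x,y_x))^{\bar\sigma}\}. \tag{11}$$

Splitting $\nabla_x\mathcal L$ into positive and negative parts turns (10) into the linear program [10, (42)]. It is feasible and bounded below, so it has a solution.

The theorem also compares (10) with the LPEC

$$\omega(x)=\min_{y\in Y}\psi(x,y). \tag{12}$$

This minimum is attained too. Choosing one argument of each minimum in (9) expresses $\omega(x)$ as the least of the values of $2^m$ linear programs, each feasible and bounded below.

For $a,b\ge0$ we have $\min(a,b)\le(ab)^{1/2}$ and $ab=\min(a,b)\max(a,b)$. Applying these facts termwise in (9), and using $K_1\ge1$, gives

$$\psi(x,y)\le\bar\rho(x,y), \tag{13a}$$

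$$\rho(x,y)\le K_1\psi(x,y)\quad\text{if }\|\lambda\|_\infty\le K_1\text{ and }\|c(x)\|_\infty\le K_1. \tag{13b}$$

We can now prove [10, Theorem 5]. There $\epsilon$ is a particular constant supplied by the primal-dual error bound; here it may be any positive number.

**Theorem 1** *Let $x^*$ be a KKT point at which MFCQ and (4) hold, and let $\epsilon>0$, $\beta>0$, and $\bar\sigma\in(0,1)$. There is $\hat\epsilon\in(0,\epsilon/2]$ such that, whenever $\|x-x^*\|\le\hat\epsilon$, every solution $y_x$ of (10) satisfies*

*(i) $\operatorname{dist}(y_x,\mathcal S_D)\le\epsilon/2$;*

*(ii) $K_1^{-1}\rho(x,y_x)\le\omega(x)\le\bar\rho(x,y_x)$;*

*(iii) $\mathcal A_{\bar\rho}(x)=\mathcal A^*$.*

*Proof.* Take any sequence $x^k\to x^*$ and any solutions $y^k$ of (10) at $x^k$. It suffices to show that the three claims hold for all large $k$.

Fix $y^*\in\mathcal S_D$. It is feasible for (10), so

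$$\rho(x^k,y^k)\le\rho(x^k,y^*)\to\rho(x^*,y^*)=0 .$$

Each of the nonnegative terms of $\rho(x^k,y^k)$ in (9) therefore tends to zero, and so does $\theta_k=\bar\rho(x^k,y^k)$. With (13a), we obtain

$$\omega(x^k)\le\psi(x^k,y^k)\le\theta_k\to0. \tag{14}$$

(i) By (14) and Lemma 1, $\operatorname{dist}(y^k,\mathcal S_D)\to0$.

(ii) The right inequality is part of (14). For the left one, let $z^k$ solve (12) at $x^k$. By (14), Lemma 1 applies to $z^k$, so $\operatorname{dist}(z^k,\mathcal S_D)\to0$. By (8), we then have $\|z^k\|_\infty\le K_1$ and $\|c(x^k)\|_\infty\le K_1$ for large $k$. Hence $z^k$ is feasible for (10), and (13b) gives

$$\rho(x^k,y^k)\le\rho(x^k,z^k)\le K_1\psi(x^k,z^k)=K_1\omega(x^k).$$

(iii) If $i\notin\mathcal A^*$, then $c_i(x^k)+(\beta\theta_k)^{\bar\sigma}\to c_i(x^*)<0$, so (11) eventually rejects $i$. If $i\in\mathcal A^*$, let $L$ be a Lipschitz constant for $c_i$ near $x^*$. For large $k$, Lemma 2 and (14) give

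$$|c_i(x^k)|\le L\|x^k-x^*\|\le(L/\delta)\,\theta_k\le(\beta\theta_k)^{\bar\sigma},$$

where the last step uses $\theta_k\to0$ and $\bar\sigma<1$. Thus (11) eventually accepts $i$. □

The proofs of (i) and (ii) did not use the second-order condition.

### 3.2 The LPEC Scheme

The corresponding result for (12) is [10, Theorem 4].

**Theorem 2** *Let $x^*$ be a KKT point at which MFCQ and (4) hold, and let $\epsilon>0$, $\beta>0$, and $\sigma\in(0,1)$. There are $\bar\epsilon\in(0,\epsilon/2]$ and $\bar C>0$ such that, whenever $\|x-x^*\|\le\bar\epsilon$,*

*(i) every solution of (12) is within distance $\epsilon/2$ of $\mathcal S_D$;*

*(ii) $\bar C^{-1}\omega(x)\le\|x-x^*\|\le\bar C\omega(x)$;*

*(iii) $\{i\mid c_i(x)\ge-(\beta\omega(x))^\sigma\}=\mathcal A^*$.*

*Proof.* For fixed $y^*\in\mathcal S_D$, the function $\psi(\cdot,y^*)$ is locally Lipschitz and vanishes at $x^*$. Hence $\omega(x)\le\psi(x,y^*)=O(\|x-x^*\|)$. Lemma 1 now gives (i), and Lemma 2 supplies the remaining inequality in (ii). The proof of Theorem 1(iii) used only that $\delta\|x^k-x^*\|\le\theta_k\to0$, so it applies with $\theta_k=\omega(x^k)$. □

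### 3.3 The Trust-Region Scheme

The remaining scheme solves

$$\min_{\|d\|_\infty\le\Delta}\ g^Td+\nu\|h+Jd\|_1+\nu\|(c+Ad)_+\|_1, \tag{15}$$

with all data evaluated at $x$, and returns $\mathcal A_c(x)=\{i\mid (c+Ad)_i\ge0\}$. The next result contains [10, Theorem 3]. As in Lewis and Wright [7], we obtain the required multiplier as a limit of approximate ones. The only additional tool is linear programming duality, in its saddle-point form (see, for example, [8]).

**Theorem 3** *Let $x^*$ be a KKT point at which MFCQ holds, and let $\zeta\in(0,1)$ and $\bar\Delta>0$. There is $\bar\epsilon>0$ with the following property. If $\|x-x^*\|\le\bar\epsilon$, $\nu\ge K_1$, $\|x-x^*\|^\zeta\le\Delta\le\bar\Delta$, and $d$ solves (15), then some $(\mu,\lambda)\in\mathcal S_D$ has $\lambda_i=0$ for all $i\notin\mathcal A_c(x)$. In particular,*

$$-g(x^*)=J(x^*)^T\mu+\sum_{i\in\mathcal A_c(x)}\lambda_i\nabla c_i(x^*),\qquad\lambda\ge0 .$$

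*Proof.* If $\Delta=0$, then $x=x^*$ and $\mathcal A_c(x)=\mathcal A^*$, and the claim is clear. If the theorem fails, there are therefore counterexamples $(x^k,\nu_k,\Delta_k,d^k)$ with $\Delta_k>0$ and $t_k=\|x^k-x^*\|\to0$. Passing to a subsequence, we may assume that they all return the same index set $\mathcal B$.

The objective of (15) is the maximum of $g^Td+\mu^T(h+Jd)+\lambda^T(c+Ad)$ over the box $\{y\in Y\mid\|y\|_\infty\le\nu\}$. By duality, some $y^k$ attains this maximum at $d^k$ and also minimizes

$$D_k(y)=\Delta_k\|\nabla_x\mathcal L(x^k,y)\|_1-\mu^Th(x^k)-\lambda^Tc(x^k)$$

over the box. The first property gives $\lambda_i^k=0$ for $i\notin\mathcal B$. The second gives $D_k(y^k)\le D_k(y^*)=O(t_k)$ for a fixed $y^*\in\mathcal S_D$. Since $h(x^k)$ and $c(x^k)_+$ are $O(t_k)$, it follows that

$$\Delta_k\|\nabla_x\mathcal L(x^k,y^k)\|_1+(\lambda^k)^Ts(x^k)=O\big(t_k(1+\|y^k\|)\big).$$

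Now $t_k/\Delta_k\le t_k^{1-\zeta}\to0$. Hence $\nabla_x\mathcal L(x^k,y^k)$ and the components $\lambda_i^k$ with $i\notin\mathcal A^*$ are all $o(1+\|y^k\|)$.

If $\{y^k\}$ were unbounded, normalizing it would produce a nonzero solution of (5), which we have seen to be impossible. So $\{y^k\}$ is bounded, and the same estimates place any accumulation point $(\bar\mu,\bar\lambda)$ in $\mathcal S_D$. Since $\bar\lambda_i=0$ for $i\notin\mathcal B$, this contradicts the choice of the counterexamples. □

## 4 Conclusions

Under MFCQ and the second-order condition (4), the linear programming scheme of Oberlin and Wright identifies the active set near a KKT point because

$$\delta\|x-x^*\|\le\psi(x,y_x)\le\bar\rho(x,y_x)\to0\qquad\text{as }x\to x^*.$$

The two inequalities hold for every multiplier estimate in $Y$, and they ensure that no active constraint is missed. The linear program is needed only to drive the threshold to zero, which excludes the inactive constraints. Like the original proof, ours uses compactness and gives no explicit radius for the neighborhood in which identification occurs.
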